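# Mean-Field Posterior Aggregation with Exact Local Inference Can Amplify Error by $e^{(1-o(1))\sqrt K}$ in Federated Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distribution-level over-the-air computation (AirComp) trains a Bayesian model by multiplying the mean-field posteriors of $K$ devices and reusing the result as the next prior. Its convergence guarantee covers one local gradient step per phase. We determine how much stability is lost when the local variational problems are instead solved exactly. Our setting is linear regression with an ideal channel, equal-size datasets, standardized features, an isotropic prior, and labels that one model fits exactly. Ordinary averaging never increases the parameter error in this setting. We prove that posterior aggregation increases it by a factor of at most $e^{\sqrt{K-1}}$, and that this exponent is asymptotically sharp for every fixed prior and regularization weight. A bounded number of samples per device suffices to attain any fixed fraction of the exponent. The error is permanent, although the training loss and the reported variance both tend to zero. If the variance is kept bounded away from zero, some instances diverge exponentially. Finally, we show that a change to the local mean update removes the amplification without adding any transmission.

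## I. Introduction

Federated learning (FL) trains a shared model by alternating local training with aggregation at a server. FedAvg [1] and FedProx [2] aggregate by averaging. When local datasets favor different models, local training shifts the fixed point of this iteration, an effect that has been quantified for quadratic losses [3], [4]. When one model fits all datasets, the shift disappears, and averaging exact proximal steps never moves the iterate away from that model.

Bayesian FL replaces the average of models by a product of local posteriors [5]–[7]. To limit communication, these are commonly Gaussians with diagonal covariance. Their normalized product, called *conflation*, weights each coordinate of each local mean by the confidence of the device in that coordinate. Liu et al. [7] reuse the conflated posterior as the prior for the next round.

Hong, Seo, and Lee [8] implement this iteration over a wireless channel with two AirComp phases, targeting scarce and heterogeneous data. Their convergence bound has no explicit dependence on the number $K$ of devices, and it identifies transmission distortion as the limiting factor. The bound assumes one local gradient step per phase. However, their framework is defined through the exact local variational solution, and their experiments use up to 30 local steps. This leaves open whether a comparable guarantee holds when local training is carried to completion.

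Other forms of weighting are known to cause instability. Examples include unmatched back-projection in tomography [9] and device-specific adaptive step sizes [10]. Boudou et al. [11] recently showed that non-affine gradient aggregation can make convex learning expansive. Component averaging [12] keeps coordinate-dependent weights stable by matching them to the projections. These results do not quantify the behavior of repeated conflation, whose weights become uniform as precision accumulates. We are not aware of an earlier bound, in either direction, on the total amplification that occurs in the meantime.

We determine this amplification for linear regression with exact local inference, an ideal channel, equal-size datasets, standardized features, an isotropic prior, and exactly fitted labels. Our contributions in this setting are the following.

- *Sharp Amplification Exponent:* For prior strength $\tau$, the error grows by at most $e^{G}$, where $G=G(K,\tau)$ is explicit. As $G\to\infty$, fixed datasets attain $e^{(1-o(1))G}$. We have $G\sim\sqrt K$ for $\tau\ll\sqrt K$, and $G\sim K/(4\tau)$ for $\sqrt K\ll\tau\ll K$.

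- *Permanent Miscalibration:* In our construction, the amplified error moves into directions that no sample observes, and it stays there while the reported variance vanishes. This also occurs under a correctly specified prior and label noise.

- *Divergence with Non-Vanishing Variance:* For a fixed broadcast variance, we find the exact worst-case growth rate of every symmetric rule that weights each coordinate by its reported precisions. Only uniform weights avoid exponential divergence on all instances.

- *Stable Aggregation with the Same Uplink:* Following the matching principle of [12], we regularize each local mean with the local precision. The error then never increases, for any variance schedule.

Sections II and III describe the iteration and the model. Section IV establishes the amplification exponent, and Section V examines two ways of modifying the iteration. Section VI works out an example with 100 devices, and Section VII concludes.

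## II. Background & Preliminaries

### A. Local Variational Inference

In round $t$, the base station (BS) broadcasts $q_t=\mathcal N(\mu_t,\Sigma_t)$ on $\mathbb R^d$, where $\Sigma_t$ is diagonal. Device $k$ has negative log-likelihood $\ell_k$ and computes

$$
q_{t,k}=\arg\min_q\ \mathbb E_q[\ell_k(w)]+\lambda\,\mathrm{KL}[q\Vert q_t] \tag{1}
$$

over Gaussians with diagonal covariance, where $\lambda>0$. We write $q_{t,k}=\mathcal N(\mu_{t,k},\Sigma_{t,k})$.

### B. Conflation over the Air

For equal-size datasets, the BS forms $q_{t+1}\propto\prod_k q_{t,k}^{1/K}$. Thus

$$
\Sigma_{t+1}^{-1}=\frac1K\sum_k\Sigma_{t,k}^{-1},\qquad
\mu_{t+1}=\frac1K\sum_k\Sigma_{t+1}\Sigma_{t,k}^{-1}\mu_{t,k}. \tag{2}
$$

The two AirComp phases of [8] compute these sums in order. Each local covariance is trained before the first phase, and each local mean before the second. For quadratic losses, (1) separates into a covariance problem and a mean problem, so this ordering does not change the exact solution.

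## III. System Model

Each of $K\ge2$ devices holds $m$ samples $(a,y)\in\mathbb R^d\times\mathbb R$ and uses the likelihood $\mathcal N(y\mid a^\top w,1)$. Let $H_k=\sum aa^\top$, summed over the samples of device $k$, and let $D_k$ be the diagonal part of $H_k$. Norms are Euclidean or spectral, and $\|x\|_P^2=x^\top Px$.

**Assumption 1.** Problem (1) is solved exactly, and (2) is received without error. The features are standardized so that $\frac1K\sum_kD_k=I$. The prior has covariance $\Sigma_0=\rho_0^{-1}I$. There is a model $w^*$ with $y=a^\top w^*$ for every sample.

An *instance* consists of datasets and a model $w^*$ satisfying these conditions. Up to additive constants, the local and global losses are

$$
\ell_k(w)=\tfrac12\|w-w^*\|_{H_k}^2,\qquad \ell=\frac1K\sum_k\ell_k .
$$

We call $\tau=\lambda\rho_0>0$ the *prior strength*. The errors are $e_t=\mu_t-w^*$ and $e_{t,k}=\mu_{t,k}-w^*$.

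**Lemma 1.** *If $\lambda\Sigma_t^{-1}=p_tI$, then $\lambda\Sigma_{t,k}^{-1}=p_tI+D_k$ and*

$$
e_{t+1}=\sum_kW_{t,k}R_{t,k}e_t,\qquad
W_{t,k}=\frac{p_tI+D_k}{K(p_t+1)},\qquad
R_{t,k}=p_t(p_tI+H_k)^{-1}. \tag{3}
$$

*The iteration (1)–(2) has $p_t=\tau+t$.*

*Proof.* Up to a constant, twice the objective in (1) equals

$$
\|\mu-w^*\|_{H_k}^2+p_t\|\mu-\mu_t\|^2+\operatorname{tr}[(D_k+p_tI)\Sigma]-\lambda\log\det\Sigma .
$$

Minimization gives the stated precision and $e_{t,k}=R_{t,k}e_t$. Substitution into (2) gives (3) and $p_{t+1}=p_t+1$. ∎

We study the worst-case amplification

$$
A(K,\tau)=\sup\frac{\|e_t\|}{\|e_0\|},
$$

where the supremum is over all rounds and all instances with $e_0\ne0$.

Two baselines have amplification at most one. Uniform averaging of the same local means, as in FedProx, applies the matrix $\frac1K\sum_kR_{t,k}$, whose norm is at most one. Conflation with full covariance matrices gives $e_t=\tau(\tau I+t\bar H)^{-1}e_0$, where $\bar H=\frac1K\sum_kH_k$. Any amplification in (3) therefore comes from combining conflation with the mean-field restriction.

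## IV. Worst-Case Error Amplification

Define

$$
g(s)=\frac{1+\sqrt{1+s^2}}2,\qquad \psi=\log g,\qquad \chi=\sqrt{K-1},
$$

and

$$
s_t=\frac{\chi}{\tau+t+1},\qquad G=G(K,\tau)=\sum_{t\ge0}\psi(s_t).
$$

### A. Upper Bound

**Lemma 2.** *Let $W_1,\dots,W_K$ be diagonal, with $\sum_kW_k=I$ and $K\sum_kW_k^2\preceq(1+s^2)I$. If each $R_k$ is symmetric with $0\preceq R_k\preceq I$, then $\|\sum_kW_kR_k\|\le g(s)$.*

*Proof.* Use the standard decomposition $R_k=(I+U_k)/2$ with $\|U_k\|\le1$. For unit vectors $x,y$, the Cauchy–Schwarz inequality gives

$$
\Big|y^\top\sum_kW_kU_kx\Big|\le\sum_k\|W_ky\|
\le\Big(K\sum_k\|W_ky\|^2\Big)^{1/2}\le\sqrt{1+s^2}.
$$

The claim follows from $\sum_kW_kR_k=\frac12I+\frac12\sum_kW_kU_k$. ∎

**Lemma 3.** *For $s\ge0$ and $c\in[0,1]$,*

$$
\psi(cs)\ge c^2\psi(s),\qquad \psi(c)\ge c^2/6,\qquad \psi(s)\le\min\{s^2/4,\sqrt s\}. \tag{4}
$$

*With $\Phi(z)=\sqrt{1+z^2}-z-z\psi(1/z)$, we have*

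$$
\chi\,\Phi\Big(\frac{\tau+1}{\chi}\Big)\le G\le\chi\,\Phi\Big(\frac\tau\chi\Big), \tag{5}
$$

$$
\frac{\chi^2}{12\max\{\tau+1,\chi\}}\le G\le\min\Big\{\chi,\frac{\chi^2}{4\tau}\Big\}. \tag{6}
$$

*Proof.* As a function of $s^2$, $\psi$ is concave and vanishes at zero, where its slope is $1/4$. Moreover, $\psi(1)>1/6$ and $\psi(s)\le\log(1+s)\le\sqrt s$. This proves (4).

Differentiation gives $\Phi'(z)=-\psi(1/z)$, and $\Phi(0^+)=1$ and $\Phi(\infty)=0$. Comparing the decreasing sum $G$ with integrals gives (5) and $G\le\chi$. The bound $\psi(s)\le s^2/4$ gives $G\le\chi^2/(4\tau)$.

Finally, let $L=\max\{\tau+1,\chi\}$. The terms with $\tau+t+1\ge L$ have $s_t\le1$, and the first of them has $\tau+t+1\le2L$. By (4), these terms sum to at least $\chi^2/(12L)$. ∎

**Theorem 1.** *Under Assumption 1, every round satisfies*

$$
\|e_t\|\le e^{G}\|e_0\|\le e^{\sqrt{K-1}}\|e_0\|.
$$

*Moreover, $\mu_t$ converges to a model with zero training loss.*

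*Proof.* Standardization gives $D_k\preceq KI$, and hence $\frac1K\sum_kD_k^2\preceq KI$. Therefore

$$
K\sum_kW_{t,k}^2\preceq\frac{p_t^2+2p_t+K}{(p_t+1)^2}I=(1+s_t^2)I .
$$

Lemma 2 gives $\|e_{t+1}\|\le g(s_t)\|e_t\|$. Multiplying over rounds and applying (6) proves the bound.

For a fixed instance, $\sum_kW_{t,k}R_{t,k}=I-\bar H/p_t+O(p_t^{-2})$. Since $e_t$ is bounded, $e_{t+1}=(I-\bar H/p_t)e_t+\zeta_t$ with $\sum_t\|\zeta_t\|<\infty$. The component of $e_t$ in the kernel of $\bar H$ thus converges. The components along positive eigenvalues tend to zero because $\sum_t1/p_t=\infty$. ∎

### B. Matching Lower Bound

Theorem 1 multiplies the worst gains of separate rounds, whereas an instance must use the same data in every round. To show that the bound is still sharp, we first embed a small linear system into (3). Device indices are taken modulo $K$.

**Lemma 4.** *Let $b\in\mathbb R^K$ have positive entries with mean one, and let $f\in\mathbb R^K$ be a unit vector with zero sum. Let $S,C\in\mathbb R^{J\times M}$ satisfy $S^\top S+C^\top C=I$. Suppose that $h>0$ and an even integer $r$ satisfy*

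$$
h\,(1/K+f_i^2)\le r\,b_i\quad\text{for all }i. \tag{7}
$$

*Then there are standardized features, with $M+1$ samples per device and $d=KJr$ coordinates indexed by $(i,j,l)$, and a linear isometry $E:\mathbb R^J\to\mathbb R^d$, with the following properties.*

1. *The entry of $D_k$ at $(i,j,l)$ is $b_{k-i}$.*
2. *At error $Ex$, the global loss is $\frac h2\|S^\top x\|^2$, and its gradient has norm $h\|SS^\top x\|$.*
3. *If $W_k$ is diagonal with entry $1/K+sf_{k-i}/\sqrt K$ at $(i,j,l)$, then for every $p>0$,*

$$
\sum_kW_k\,p(pI+H_k)^{-1}Ex
=E\Big[I+\frac h{h+p}(sC-S)S^\top\Big]x. \tag{8}
$$

*Proof.* Let $u\in\mathbb R^K$ and $v\in\mathbb R^r$ be the normalized all-ones vectors, and let $f^{(k)}_i=f_{k-i}$. Define

$$
Ex=u\otimes x\otimes v,\qquad V_k=(u\otimes S-f^{(k)}\otimes C)\otimes v .
$$

Since $u$ and $f^{(k)}$ are orthonormal, $V_k^\top V_k=I$ and $V_k^\top Ex=S^\top x$.

The matrix obtained by stacking $S$ on $C$ has norm one. Hence the diagonal entry $\kappa_{k,i,j}$ of $V_kV_k^\top$ at $(i,j,l)$ is at most $(1/K+f_{k-i}^2)/r$. It does not depend on $l$.

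Give device $k$ the $M$ columns of $\sqrt h\,V_k$ as feature vectors, together with one vector $z_k$ whose entries are

$$
z_k(i,j,l)=(-1)^l\sqrt{b_{k-i}-h\kappa_{k,i,j}} .
$$

These entries are real by (7). Then $H_k=hV_kV_k^\top+z_kz_k^\top$, which gives property 1 and standardization.

Because $r$ is even, $z_k$ is orthogonal to $Ex$ and to the columns of $V_k$. Thus $H_kEx=hV_kS^\top x$. Property 2 follows from this identity and $\sum_kf^{(k)}=0$. The same orthogonality gives

$$
p(pI+H_k)^{-1}Ex=Ex-\frac h{h+p}V_kS^\top x .
$$

Finally, $\sum_kW_k=I$, and for every $i$,

$$
\sum_k\Big(\frac1K+\frac{sf_{k-i}}{\sqrt K}\Big)f_{k-i}=\frac s{\sqrt K}.
$$

Consequently $\sum_kW_kV_k=E(S-sC)$, which proves (8). ∎

For conflation, we take $\delta\in(0,\frac12]$ and use

$$
b_0=1+(1-\delta)\chi^2,\qquad b_i=\delta\ \ (i\ne0),\qquad
f=\frac{b-\mathbf 1}{(1-\delta)\chi\sqrt K}. \tag{9}
$$

Here one device supplies most of the precision in each coordinate. The weights in (3) then have the form required in property 3, with $s=(1-\delta)\chi/(p_t+1)$.

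**Theorem 2.** *For every $\varepsilon\in(0,1)$, there are constants $m_\varepsilon$ and $C_\varepsilon$ such that the following holds whenever $G(K,\tau)\ge C_\varepsilon$. There is an instance satisfying Assumption 1, with $m_\varepsilon$ samples per device, $d\le4m_\varepsilon K$, and $\ell(\mu_0)>0$, and a round $T\le C_\varepsilon(\tau+\sqrt K)$, such that*

$$
\|e_t\|\ge e^{(1-\varepsilon)G}\|e_0\|\qquad\text{for all }t\ge T, \tag{10}
$$

$$
\frac{\ell(\mu_T)}{\ell(\mu_0)}\ge e^{2(1-\varepsilon)G},\qquad
\frac{\|\nabla\ell(\mu_T)\|}{\|\nabla\ell(\mu_0)\|}\ge e^{(1-\varepsilon)G}. \tag{11}
$$

*Proof.* See Appendix A. ∎

The instance contains a chain of directions, each tuned to a different period of training. The error grows in one direction and leaks into the next. The last direction is orthogonal to every sample, so later rounds cannot correct what reaches it.

For fixed $\tau$, (11) shows that the squared gradient can grow by $e^{(2-2\varepsilon-o(1))\sqrt K}$ within $O(\sqrt K)$ rounds. The smoothness constants are only $\|H_k\|\le\operatorname{tr}H_k=d=O(K)$. Hence, with exact local inference, no bound on the round-averaged squared gradient that holds for every horizon can have a constant polynomial in $K$, $d$, and smoothness. This limits extensions of the guarantee in [8], but does not contradict its one-step analysis.

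The obstruction arises on an ideal channel, so eliminating transmission distortion does not remove it. It also survives conditionally zero-mean noise in the mean phase, provided that the precision phase is exact. In that case $\mathbb E e_t$ obeys (3), and Jensen's inequality gives (10) and (11) in expectation.

**Corollary 1.** *Under Assumption 1, as $K\to\infty$,*

$$
\log A(K,\tau)\sim
\begin{cases}
\sqrt K, & \tau/\sqrt K\to0,\\
\Phi(z)\sqrt K, & \tau/\sqrt K\to z\in(0,\infty),\\
K/(4\tau), & \tau/\sqrt K\to\infty,\ \ \tau/K\to0 .
\end{cases}
$$

*Moreover, $A(K,\tau)$ stays bounded if and only if $\liminf\tau/K>0$.*

*Proof.* By (6), $G\to\infty$ when $\tau/K\to0$, and $G$ is bounded when $\liminf\tau/K>0$. Theorems 1 and 2 give $\log A\sim G$ as $G\to\infty$. Now use (5), $\Phi(0^+)=1$, and $\Phi(z)\sim1/(4z)$ as $z\to\infty$. ∎

The combined diagonal information of all datasets is $\sum_kD_k=KI$. Bounded amplification thus requires a prior strength at least comparable to that of all the data together.

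**Corollary 2.** *Fix $\tau>0$ and $\varepsilon\in(0,1)$, and let $\lambda=1$. Modify Assumption 1 by drawing $w^*$ from the prior and adding independent standard Gaussian noise to the labels. For every sufficiently large $K$, there are standardized features, with a number of samples per device depending only on $\varepsilon$, such that*

$$
\mathbb E\|\mu_t-w^*\|^2\ge e^{(2-\varepsilon)\sqrt K}\,\frac d\tau
$$

*for all sufficiently large $t$. The reported total variance is $\operatorname{tr}\Sigma_t=d/(\tau+t)$.*

*Proof.* Take the features from Theorem 2 with $\varepsilon/4$ in place of $\varepsilon$. The precisions do not depend on the labels. Thus $e_t$ equals $\Pi_te_0$ plus an independent zero-mean term, where $\Pi_t$ is the product of the matrices in (3). Since $e_0\sim\mathcal N(0,I/\tau)$, we have $\mathbb E\|e_t\|^2\ge\|\Pi_t\|^2/\tau$. Apply (10), $G\sim\sqrt K$, and $d=O(K)$. ∎

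Returning the prior mean without training has risk $d/\tau$. On these features, training is therefore exponentially worse than ignoring the data, even though the Bayesian model is correctly specified.

## V. Variance Control and Stable Aggregation

We now let the BS choose the broadcast variance. It sends the aggregated mean with $\lambda\Sigma_t^{-1}=p_tI$, for a prescribed schedule $p_t>0$. The other parts of Assumption 1 remain in force, except for the modifications stated below.

### A. Divergence with Non-Vanishing Variance

A *confidence rule* is a permutation-equivariant map $F$ from the $K$ reported precisions of a coordinate, scaled by $\lambda$, to a probability vector. The BS uses this vector to average that coordinate of the local means. Conflation and uniform averaging are both confidence rules.

For a positive vector $b\in\mathbb R^K$ with mean one, an instance has *profile* $b$ if, in every coordinate, the entries of $D_1,\dots,D_K$ form a permutation of $b$.

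**Theorem 3.** *In this setting, the following statements hold.*

1. *Fix $p_t=p$, a confidence rule $F$, and a profile $b$. Put $\omega=F(p\mathbf 1+b)$ and $s=\sqrt{K\|\omega\|^2-1}$. Over all instances with profile $b$, the supremum of the spectral radius of the error recursion is exactly $g(s)$. It exceeds one unless $\omega$ is uniform.*
2. *Use conflation with any schedule satisfying $p_t\le\bar p$. For every $\gamma$ with $1<\gamma<g(\chi/(\bar p+1))$, some instance has $\|e_t\|\ge\gamma^t\|e_0\|>0$ for all $t$.*

*Both lower bounds need only two samples per device, in sufficiently large dimension.*

*Proof.* For $\varphi=\frac12\arctan s$, the double-angle formulas give

$$
s\sin\varphi\cos\varphi-\sin^2\varphi=g(s)-1. \tag{12}
$$

In part 1, the upper bound is Lemma 2. For the lower bound, write $\omega=\mathbf 1/K+sf/\sqrt K$, where $f$ is a unit vector with zero sum. Apply Lemma 4 with $J=M=1$, $S=\sin\varphi$, $C=\cos\varphi$, and $r$ large enough for (7). By equivariance, device $k$ has weight $\omega_{k-i}$ at coordinate $(i,1,l)$. By (8) and (12), the recursion has the eigenvalue

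$$
1+\frac h{h+p}\,(g(s)-1).
$$

This tends to $g(s)$ as $h\to\infty$.

For part 2, use (9) and set $\varphi=\frac12\arctan\bar s$, where $\bar s=(1-\delta)\chi/(\bar p+1)$. Every multiplier in (8) is at least $1+\frac h{h+\bar p}(g(\bar s)-1)$. This exceeds $\gamma$ when $\delta$ is small and $h$ is large. ∎

For example, when $\lambda=1$, the mean-field variational approximation to the true posterior has precision $(\tau+K)I$. Conflation diverges on some instances even if the BS broadcasts exactly this precision in every round.

### B. Precision-Matched Local Updates

In (3), the local mean is computed in the metric $p_tI$ but weighted by a different matrix, $P_{t,k}=p_tI+D_k$. Following component averaging [12], we make the two agree:

$$
\mu_{t,k}=\arg\min_\mu\ \ell_k(\mu)+\tfrac12\|\mu-\mu_t\|_{P_{t,k}}^2 . \tag{13}
$$

Each device knows $P_{t,k}$ before the second phase. The precision update, the aggregation rule, and the number of transmitted values are unchanged. The local mean, however, no longer minimizes (1).

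**Theorem 4.** *Use conflation with the local means (13), and let $\beta=\max_k\|H_k\|$. For every instance and every schedule $p_t>0$,*

$$
\|e_{t+1}\|^2\le\|e_t\|^2-\frac{4p_t}{(p_t+1)(p_t+2\beta)}\,\ell(\mu_t). \tag{14}
$$

*In particular, for a constant schedule $p_t=p$,*

$$
\frac1T\sum_{t<T}\ell(\mu_t)\le\frac{(p+1)(p+2\beta)}{4pT}\|e_0\|^2 .
$$

*Proof.* Let $\Delta_k=e_t-e_{t,k}$. Optimality in (13) gives $P_{t,k}\Delta_k=H_ke_{t,k}$, so

$$
\|e_t\|_{P_{t,k}}^2-\|e_{t,k}\|_{P_{t,k}}^2
=\|\Delta_k\|_{P_{t,k}}^2+2\|e_{t,k}\|_{H_k}^2 .
$$

Since $P_{t,k}\succeq(p_t/\beta)H_k$, the Cauchy–Schwarz and triangle inequalities bound the right side from below by

$$
\frac{(\|\Delta_k\|_{H_k}+\|e_{t,k}\|_{H_k})^2}{\beta/p_t+1/2}
\ge\frac{4p_t}{p_t+2\beta}\,\ell_k(\mu_t).
$$

We have $\frac1K\sum_kP_{t,k}=(p_t+1)I$. Jensen's inequality in each coordinate therefore gives

$$
(p_t+1)\|e_{t+1}\|^2\le\frac1K\sum_k\|e_{t,k}\|_{P_{t,k}}^2 .
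$$

Averaging the preceding estimate over $k$ proves (14). Summing (14) over rounds proves the last claim. ∎

## VI. Numerical Example

The amplification is already substantial at $K=100$, the network size used in [8]. Let $d=100$ and $\lambda=\rho_0=1$. Device $k$ holds one noiseless sample whose $k$-th feature is $-20$ and whose other features are $1$. Here $\frac1K\sum_kD_k=4.99I$, so a common rescaling gives Assumption 1 with $\tau=1/4.99$.

In the original scale, the global precision is $p_t=1+4.99t$. Each feature vector has sum $79$, squared norm $499$, and sum of cubes $-7901$. An error $e_t=x_t\mathbf 1$ therefore evolves as

$$
x_{t+1}=\left[1+\frac{79\,(7901-79p_t)}{100\,(p_t+499)(p_t+4.99)}\right]x_t .
$$

| Round $t$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| Error ratio $x_t/x_0$ | 3.06 | 6.30 | 10.6 | 21.5 | 51.7 |

Ten rounds multiply the training loss by more than $2{,}500$. Uniform averaging of the same local means decreases the error in every round. This example eventually recovers because its features span $\mathbb R^d$, whereas the error in Theorem 2 does not.

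## VII. Conclusion

For standardized, exactly fitted linear regression with exact local inference, repeated mean-field conflation has worst-case error amplification $e^{(1-o(1))\sqrt K}$ at any fixed prior strength. The amplification occurs on an ideal channel and can be permanent. Keeping the variance bounded away from zero leads to divergence on some instances, while matching each local metric to its aggregation weights removes the amplification.

These are worst-case results. They do not determine the amplification for a prescribed finite number of local steps, or how often it occurs in neural network training.

## Appendix A: Proof of Theorem 2

Choose $\delta\in(0,\frac12]$ such that $(1-\delta)^7(1-30\sqrt\delta)\ge1-\varepsilon/2$. Below, "large $G$" means that $G$ exceeds a constant depending only on $\delta$. Write $n_t=\tau+t+1$, so that $s_t=\chi/n_t$.

*Step 1: Division into stages.* Let $M$ be the least integer with $(1+\delta)^M\ge\delta^{-2}$. Define

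$$
N_1=\max\{\tau+1,\delta\chi\},\qquad N_j=(1+\delta)^{j-1}N_1\quad(j\le M+1).
$$

Let $t_j$ be the first round with $n_t\ge N_j$. For $j\le M$, stage $j$ consists of the rounds $t_j\le t<t_{j+1}$. Put $T=t_{M+1}$.

The choice of $M$, the bound (6), and $N_1\le\tau+\chi$ give

$$
\delta^{-2}N_1\le N_{M+1}\le2\delta^{-2}N_1,\qquad N_1\ge\delta G,\qquad \chi^2/N_1\ge G/2. \tag{15}
$$

Thus $T\le2\delta^{-2}(\tau+\sqrt K)$. For large $G$, every stage has at least $\delta N_1-1\ge\delta N_1/2$ rounds.

We next bound the part of $G$ outside the stages. Let $L=\max\{\tau+1,\chi\}$, so that $N_1\ge\delta L$. By (4) and (6),

$$
\sum_{t\ge T}\psi(s_t)\le\frac{\chi^2}{4(N_{M+1}-1)}\le\frac{\delta^2\chi^2}{2N_1}\le6\delta G .
$$

There are rounds before $t_1$ only if $\tau+1<\delta\chi$. In that case $L=\chi$, and

$$
\sum_{t<t_1}\psi(s_t)\le\int_0^{\delta\chi}\sqrt{\chi/x}\,dx=2\sqrt\delta\,\chi\le24\sqrt\delta\,G .
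$$

Consequently,

$$
\sum_{t_1\le t<T}\psi(s_t)\ge(1-30\sqrt\delta)G. \tag{16}
$$

*Step 2: The instance.* For $1\le j\le M$, set

$$
\sigma_j=\frac{(1-\delta)^2\chi}{N_{j+1}},\qquad \varphi_j=\tfrac12\arctan\sigma_j .
$$

Let $B\in\mathbb R^{(M+1)\times M}$ have $B_{jj}=1-\delta$, $B_{j+1,j}=\delta$, and zeros elsewhere. It is a convex combination of two isometries, so $\|B\|\le1$. Define the $(2M+1)\times M$ matrices

$$
S=\begin{bmatrix}\operatorname{diag}(\sin\varphi_j)\\0\end{bmatrix},\qquad
C=\begin{bmatrix}B\\(I-B^\top B)^{1/2}\end{bmatrix}\operatorname{diag}(\cos\varphi_j).
$$

They satisfy $S^\top S+C^\top C=I$.

Apply Lemma 4 with (9), $r=2$, and $h=2\delta\chi^2$. Condition (7) holds because $1/K+f_0^2=1$ and $1/K+f_i^2=\chi^{-2}$ for $i\ne0$. Each device has $m_\varepsilon=M+1$ samples, and $d=2K(2M+1)\le4m_\varepsilon K$.

Let $x(0)$ be the first standard basis vector. Set $w^*=\mu_0-Ex(0)$ and label all samples by $w^*$. Then $\ell(\mu_0)=\frac h2\sin^2\varphi_1>0$.

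By (8), $e_t=Ex(t)$ in every round. With $\theta_t=h/(h+p_t)$, the first $M+1$ coordinates obey

$$
x_j(t+1)=\alpha_{t,j}x_j(t)+c_{t,j-1}x_{j-1}(t). \tag{17}
$$

The last term is absent for $j=1$, and $\alpha_{t,M+1}=1$. For $j\le M$,

$$
\begin{aligned}
\alpha_{t,j}&=1+\theta_t\big[(1-\delta)^2s_t\sin\varphi_j\cos\varphi_j-\sin^2\varphi_j\big],\\
c_{t,j}&=\theta_t\,\delta(1-\delta)s_t\sin\varphi_j\cos\varphi_j .
\end{aligned}
$$

All these coefficients are nonnegative, so $x_1(t),\dots,x_{M+1}(t)$ are nonnegative. Directly from the formulas,

$$
c_{t,j}\ge\delta(\alpha_{t,j}-1). \tag{18}
$$

*Step 3: Growth within a stage.* For $t<T$ and large $G$, (15) gives

$$
\theta_t\ge1-\frac{N_{M+1}}h\ge1-\frac2{\delta^3G}\ge1-\delta .
$$

If $t<t_{j+1}$, then $(1-\delta)^2s_t\ge\sigma_j$. By (12) and the concavity of the logarithm,

$$
\alpha_{t,j}\ge1+\theta_t(g(\sigma_j)-1)\ge g(\sigma_j)^{1-\delta}\ge1
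\qquad(t<t_{j+1}). \tag{19}
$$

Let $\Gamma_j$ be the product of $\alpha_{t,j}$ over stage $j$. In that stage, $s_t\le\chi/N_j$, and hence $\sigma_j\ge(1-\delta)^3s_t$. Combining (4), (16), and (19) gives

$$
\sum_{j=1}^M\log\Gamma_j\ge(1-\delta)^7\sum_{t_1\le t<T}\psi(s_t)\ge(1-\varepsilon/2)G. \tag{20}
$$

Each individual gain is also large. By (15), $\sigma_j\ge\delta^2\chi/(8N_1)$, and this lower bound is at most one. Using the length of the stage and (4), we obtain

$$
\log\Gamma_j\ge\frac12\cdot\frac{\delta N_1}2\cdot\frac16\Big(\frac{\delta^2\chi}{8N_1}\Big)^2\ge\frac{\delta^5G}{3072}.
$$

Thus $\Gamma_j\ge2$ for every $j$ when $G$ is large.

*Step 4: Transfer between stages.* By (19), $x_1(t_1)\ge1$. During stage $j$, nonnegativity in (17) gives

$$
x_j(t)\ge x_j(t_j)\prod_{t_j\le t'<t}\alpha_{t',j}.
$$

Also, $\alpha_{t,j+1}\ge1$ throughout that stage. Using (18) and telescoping,

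$$
\begin{aligned}
x_{j+1}(t_{j+1})
&\ge\sum_{t_j\le t<t_{j+1}}c_{t,j}x_j(t)\\
&\ge\delta\,x_j(t_j)\sum_{t_j\le t<t_{j+1}}(\alpha_{t,j}-1)\prod_{t_j\le t'<t}\alpha_{t',j}\\
&=\delta(\Gamma_j-1)x_j(t_j)\ \ge\ \frac\delta2\,\Gamma_j\,x_j(t_j).
\end{aligned}
$$

We also have $x_M(T)\ge\Gamma_Mx_M(t_M)$. Iterating over $j$ and applying (20) yields

$$
\min\{x_M(T),x_{M+1}(T)\}\ge(\delta/2)^Me^{(1-\varepsilon/2)G}\ge\delta^{-4}e^{(1-\varepsilon)G} \tag{21}
$$

for large $G$.

*Step 5: Error, loss, and gradient.* By (17), $x_{M+1}(t)$ is nondecreasing. Since $\|e_0\|=1$ and $\|e_t\|\ge x_{M+1}(t)$, (21) proves (10).

The function $\sigma\mapsto\sin(\frac12\arctan\sigma)$ is concave on $[0,\infty)$ and vanishes at zero. Therefore $\sin\varphi_M/\sin\varphi_1\ge\sigma_M/\sigma_1\ge\delta^2$. Property 2 of Lemma 4 now gives

$$
\frac{\ell(\mu_T)}{\ell(\mu_0)}\ge\delta^4x_M(T)^2,\qquad
\frac{\|\nabla\ell(\mu_T)\|}{\|\nabla\ell(\mu_0)\|}\ge\delta^4x_M(T).
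$$

Together with (21), these inequalities prove (11). ∎
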